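# An Impossibility Theorem for Causal Value Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

The Causal Markov Condition (CMC) constrains an agent's beliefs, and the recently proposed value Causal Markov Condition (v-CMC) constrains her values. This paper asks when one agent can obey both. We assume neither probabilities nor expected utility, only that partial descriptions are evaluated monotonically from their completions, that no outcome is ignored, and that conditional values can be revised modularly. We prove that every such agent has either a probability function and a constant risk attitude, or a ranking function. She can obey the v-CMC with arbitrary tastes over single variables exactly when this belief is Markov to the causal graph *with all its arrows reversed*. For faithful beliefs on a connected DAG, that happens only on chains with memory. Moreover, for almost all probabilities on almost all DAGs, only constant utilities obey the local v-CMC. The main tool is an overlap theorem for monotone means. It removes strict monotonicity from the shift-invariant case of Gorman's theorem, and it classifies the Bellman recursions that extend from chains to DAGs.

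## 1 Introduction

A decision requires beliefs and values, and each now has a causal Markov condition. The CMC says that the parents of a variable screen it off probabilistically from its non-descendants (Pearl, 2009). The v-CMC of Vassend (2026) says that its children screen it off in value from its non-ancestors. The v-CMC is offered as a norm that is neutral among decision theories, that lets utilities be elicited and transferred piece by piece, and that carries Bellman's recursion from chains to DAGs.

Whether the two norms can be imposed together is not settled by this proposal. The v-CMC concerns values of *partial* descriptions, and these depend on what the agent thinks about the variables left out. Suppose that rain and a sprinkler both wet a lawn, and that the agent cares only about her water bill. Given a wet lawn, rain is good news, since it suggests that the sprinkler was off. Given also the state of the sprinkler, rain is neither good nor bad. So the child of the rain variable fails to screen it off.

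One might blame conditional expectation and look for another way to evaluate partial descriptions, perhaps using several priors, tail risk, or a soft optimum. We show that no such change helps, as long as it keeps the modularity that motivates the v-CMC. Specifically, we (i) classify the regular modular evaluation rules on every DAG; (ii) prove that, for faithful beliefs, the two Markov conditions can be imposed together only on chains with memory; and (iii) determine which utility functions survive on other graphs. On the antibiotic example used to introduce the v-CMC, only the constants survive, for almost every belief. We also show that causal expected utility escapes the conflict by giving up modularity.

### 1.1 Related work

Subtractive conditional value is due to Brafman and Engel (2010) and Bradley (2017). La Mura and Shoham (1999) combine probability and utility independence in undirected networks. Vassend (2026) introduces the causal condition and observes that $v$-separation is $d$-separation in the reversed graph. In form, our conclusion resembles the triviality theorem of Lewis (1988).

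The closest predecessor of our classification is the theorem of Gorman (1968) that overlapping separable sets force additivity. Mongin and Pivato (2015) and Ellis (2018) apply it to crossing partitions. These results assume strict monotonicity, and the strictly increasing case of our Theorem 2 can be derived from Gorman's. That assumption excludes optimal values, worst cases and tail risks. At the other extreme, the three modules theorem of Birnbaum and Esary (1965) treats monotone Boolean functions. Von Stengel (1993) draws the analogy between the two subjects. Theorem 2 covers every monotone shift-invariant function, including those that are strictly increasing in some regions and flat in others.

The means we obtain also arise under other hypotheses. Kupper and Schachermayer (2009) and Beiglböck, Pesenti and Sylvestre (2026) assume law invariance under a given probability. Berton, Doldi and Maggis (2024) dispense with law invariance, but require strict monotonicity and consistency for all sub-$\sigma$-algebras. Extremal cases appear under scale invariance in Marichal, Mathonet and Tousset (1999), under symmetry in Segal and Sobel (2002), and under sublinearity and mutual independence in Hu and Li (2014). We use none of these hypotheses, and two overlapping events suffice.

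## 2 Setup, notation, and basic assumptions

Let $G$ be a DAG with node set $V$, where $|V|\ge2$. Each variable $X_i$ has finitely many states, and at least two. Let $\Omega$ be the set of complete outcomes, and $[x_S]$ the set of outcomes extending a partial description $x_S$. We write $\mathrm{Ch}(i)$ for the children of $i$, and $\mathrm{NA}(i)$ for the nodes other than $i$, its ancestors and its children. A set is *child-closed* if it contains the children of its members. Reversing all arrows gives $G^{\mathrm{Rev}}$.

Two distinct nodes are *unordered* if neither is an ancestor of the other. The connected components of this relation are the *stages* of $G$.

**Definition 1 (Evaluation rule).** Fix a domain, consisting either of all subsets of $V$ or of the child-closed ones. An *evaluation rule* assigns to each utility $U:\Omega\to\mathbb R$ and each $S$ in the domain a function $\mathcal E_SU$ of $x_S$. The number $\mathcal E_SU(x_S)$ must be a nondecreasing function of the restriction of $U$ to $[x_S]$, equal to $c$ when that restriction is the constant $c$. The rule is *regular* if, as a function on $\mathbb R^\Omega$, $\mathcal E_\emptyset$ depends on every coordinate.

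Regularity requires only that each outcome sometimes matter. The value function and conditional values of $U$ are
$$u(x_S)=\mathcal E_SU(x_S)-\mathcal E_\emptyset U,\qquad u(x_A\mid x_S)=u(x_A,x_S)-u(x_S).$$

Modular elicitation first fixes the values of descriptions $x_S$ and then supplies conditional values given $x_S$. This presupposes that the second step leaves the results of the first intact.

**Definition 2 (Recursive rule).** A rule is *recursive* if, for all $U,U'$ and all $T\subseteq S$ in its domain,
$$\mathcal E_T\bigl(\mathcal E_SU+(U'-\mathcal E_SU')\bigr)=\mathcal E_TU .$$

Equivalently, for all such $T,S$ and every function $b$ of $x_S$,
$$\mathcal E_T\mathcal E_S=\mathcal E_T,\qquad \mathcal E_S(U+b)=\mathcal E_SU+b. \tag{1}$$
The first identity is the case $U'=0$, and the second is the case $T=S$, $U=\mathcal E_SU'+b$. The converse follows by applying $\mathcal E_S$ first.

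**Definition 3 ($\beta$-mean).** For $\beta\in[-\infty,\infty]$, a *$\beta$-mean* of $t_1,\dots,t_m$ is a function of the following form.

| Parameter | Mean |
|---|---|
| $\beta=0$ | $\sum_kp_kt_k$ |
| $\beta$ finite and nonzero | $\beta^{-1}\log\sum_kp_ke^{\beta t_k}$ |
| $\beta=\infty$ | $\max_k(t_k-\kappa_k)$ |
| $\beta=-\infty$ | $\min_k(t_k+\kappa_k)$ |

Its *weights* are a strictly positive probability vector $p$, or a vector $\kappa$ of finite ranks with minimum $0$.

A *belief* is a system of weights on $\Omega$: a positive probability $P$, or a ranking function $\kappa$ in the sense of Spohn (1988). Ranks are marginalized by taking minima and conditioned by subtraction. A rule is *standard* if there are one $\beta$ and one belief such that $\mathcal E_SU(x_S)$ is the $\beta$-mean of $U$ under the belief conditioned on $x_S$.

A belief is *Markov* to a DAG if every $d$-separation is a conditional independence, and *faithful* if there are no others. For both kinds of belief, being Markov is equivalent to the local condition (Verma and Pearl, 1988; Hunter, 1991).

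Familiar theories supply recursive rules.

**A.** Jeffrey's desirability (Jeffrey, 1965) is the standard rule with $\beta=0$.

**B.** The optimal and soft-optimal values of reinforcement learning have $\beta=\infty$ and $0<\beta<\infty$. On the child-closed sets of a chain, nested risk measures (Ruszczyński, 2010) give many nonstandard recursive rules.

**C.** Setting omitted attributes to reference values (Brafman and Engel, 2010) is recursive but not regular.

Finally, we recall the v-CMC. The *local* version says that
$$u(x_i\mid x_{\mathrm{Ch}(i)},x_N)=u(x_i\mid x_{\mathrm{Ch}(i)})\qquad\text{for all } i \text{ and } N\subseteq\mathrm{NA}(i).$$
The *global* version says that $u(x_A\mid x_B,x_C)=u(x_A\mid x_C)$ whenever $C$ $d$-separates $A$ from $B$ in $G^{\mathrm{Rev}}$. Adding nodes one at a time, children first, shows that either implies the following condition. So does Vassend's decomposition version.

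**Definition 4 (Weak v-CMC).** A utility $U$ obeys the *weak v-CMC* if there are *local terms* $f_i(x_i,x_{\mathrm{Ch}(i)})$ with $u(x_S)=\sum_{i\in S}f_i$ for every child-closed $S$.

## 3 Statement and explanation of the impossibility theorem

The v-CMC is meant to restrict how values depend on one another. It is not meant to dictate the cost of running a sprinkler.

**Definition 5 (Accommodation).** A rule *accommodates* the v-CMC if, for each node $i$ and each function $\phi(x_i)$, some utility obeys the weak v-CMC with a local term of the form $f_i=\phi(x_i)+b(x_{\mathrm{Ch}(i)})$.

The baseline $b$ and all other local terms may be chosen to suit $\phi$.

Call a DAG a *chain with memory* if its nodes have a topological numbering in which consecutive nodes are adjacent, and $i\to l$ implies $j\to k$ whenever $i\le j<k\le l$. Markov chains of any order are examples.

**Theorem 1 (Impossibility).** *Consider a regular recursive rule on all subsets of $V$. If $G$ has a single stage, a rule on the child-closed sets suffices.*

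1. *The rule is standard, with a unique $\beta$ and a unique belief.*
2. *It accommodates the v-CMC if and only if its belief is Markov to $G^{\mathrm{Rev}}$. In that case, arbitrary functions $\phi_i(x_i,x_{\mathrm{Ch}(i)})$ are, up to baselines, the local terms of a utility that obeys the global v-CMC under this standard rule.*
3. *If its belief is Markov and faithful to $G$, it accommodates the v-CMC if and only if every connected component of $G$ is a chain with memory.*

*Proof sketch.* Part 1 follows from the classification in Section 4. A local term must have mean zero given any state of the non-ancestors. If this can be arranged for every $\phi$, the belief about $X_i$ given those variables depends only on the children, which gives part 2. A faithful belief is Markov to the reversed graph only if nodes with a common parent or child are always adjacent, which gives part 3. Appendix D has the full proof.

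Part 2 gives the probability–value duality a cost. For value to be screened off by effects, belief must be screened off by effects too.

## 4 Recursive evaluation on causal DAGs

A *mean* on a finite set $\Omega$ is a nondecreasing function $F:\mathbb R^\Omega\to\mathbb R$ with $F(0)=0$ and $F(t+c)=F(t)+c$ for constants $c$. It is *regular* if it depends on every coordinate.

A nonempty set $A\subseteq\Omega$ is a *module* if $F$ depends on $t_A$ only through some mean $F_A(t_A)$. Two sets *overlap* if they meet and neither contains the other. A *$\beta$-partition* of a module $W$ is a partition into at least two modules $C_k$ such that $F_W$ is a $\beta$-mean of the $F_{C_k}$.

**Theorem 2 (Overlap theorem).** *Let $F$ be a regular mean, and let $\mathcal A$ be a family of at least two modules that is connected under overlap. Partition $W=\bigcup\mathcal A$ into atoms, the classes of points lying in the same members of $\mathcal A$. Then $W$ is a module, and its atoms form a $\beta$-partition for some $\beta\in[-\infty,\infty]$.*

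*Proof sketch.* With three coordinates, two overlapping modules give an associativity equation. If a derivative of either function on its left side lies strictly between $0$ and $1$ on a set of positive measure, the equation forces smoothness and a finite $\beta$. Otherwise the flat pieces must be half-lines, and $\beta=\pm\infty$. We lift this to blocks of coordinates and then to families of modules. Appendix B has the full proof.

Unordered nodes produce overlapping events, so Theorem 2 applies within each stage. The stages are linearly ordered, with every node of an earlier stage an ancestor of every node of a later one.

**Theorem 3 (Classification of recursive rules).** *The regular recursive rules on the child-closed sets of $G$ are exactly the following. For each stage $B$, let $L$ be the union of the later stages. For each $x_L$, the number $\mathcal E_LU(x_L)$ is a mean over $x_B$ of $\mathcal E_{B\cup L}U(x_B,x_L)$, where:*

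1. *if $|B|=1$, this is an arbitrary regular mean;*
2. *if $|B|\ge2$, this is a $\beta$-mean, and the sets between $L$ and $B\cup L$ are evaluated by conditioning its weights.*

*These choices may depend on $B$ and $x_L$.*

The proof is in Appendix C.

## 5 The collapse of value under generic beliefs

Theorem 1 says that some tastes are excluded. We now drop accommodation and ask which individual utilities remain. In this section all variables have the same number of states. "Almost every $P$" refers to Lebesgue measure on the conditional probability tables of $G$.

Call $i$ a *gateway* if no arrow leads from an ancestor of $i$ into $\mathrm{NA}(i)$, and no arrow leads from $\mathrm{NA}(i)$ into $\mathrm{Ch}(i)$.

**Theorem 4 (Collapse).** *For almost every $P$ Markov to $G$, the following hold for all standard rules with belief $P$ and finite $\beta$.*

1. *A utility obeys the weak v-CMC if and only if*
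$$U=c+\sum_{i\text{ a gateway}}f_i(x_i,x_{\mathrm{Ch}(i)}),\qquad \mathcal E_{\mathrm{Ch}(i)}f_i=0 .$$
*The local term of every other node is zero.*
2. *Among the $2^{\binom n2}$ DAGs with topological order $1,\dots,n$, all but an exponentially small fraction have the further property that only constant utilities obey the local v-CMC.*

The proof is in Appendix E. Small graphs collapse as well. Vassend's antibiotic example has the arrows
$$D\to A,\quad A\to S,E,\quad I\to S,\quad R\to E,\quad S,E\to T,\quad S,E,T\to W.$$
Its gateways are diagnostics $D$, length of stay $T$ and welfare $W$. The antibiotic $A$, symptom relief $S$ and the adverse reaction $E$ must therefore have zero local terms. The local v-CMC removes what is left.

**Corollary 5.** *On the antibiotic graph, for almost every $P$ and every finite $\beta$, only constant utilities obey the local v-CMC.*

## 6 Implications and applications

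### 6.1 Which Bellman recursions extend to DAGs

On a chain every stage is a single node, and each step of a recursion may use any mean. By Theorem 3, a regular rule loses this freedom at every node that is unordered with another. For example, a step at such a node can take the worst expectation over a closed convex set of priors only if the set is one prior or the whole simplex. Intermediate degrees of robustness cannot be made independent of the order in which nodes are eliminated.

### 6.2 Affine invariance

Vassend takes utility to be unique up to positive affine transformations. Replacing a mean $F(t)$ by $F(\lambda t)/\lambda$ replaces a finite $\beta$ by $\lambda\beta$, and ranks $\kappa$ by $\kappa/\lambda$. So if a rule in Theorem 1 commutes with rescaling, it is Jeffrey's rule, the unweighted maximum, or the unweighted minimum. The last two treat all variables as independent. Under affine invariance, Jeffrey's formula is thus a consequence of modularity for any such agent who believes that two variables are dependent.

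### 6.3 Causal expected utility

An agent can avoid the conflict by giving up Definition 2. For positive $P$ Markov to $G$ and finite $\beta$, the *interventional rule* evaluates $x_S$ by the $\beta$-mean of $U$ under $P(\cdot\mid do(x_S))$.

**Proposition 6.** *If $\beta=0$, every additive utility $\sum_ir_i(x_i)$ obeys the weak v-CMC under the interventional rule, which therefore accommodates the v-CMC. If $\beta\ne0$ and two unordered variables are dependent under $P$, some additive utility violates the weak v-CMC.*

The proof is in Appendix F. To see that recursion can fail, let $Y$ be a noisy copy of a fair bit $X$, and let $U=\mathbf 1[X=Y]$. Both interventions on $Y$ have expected utility $1/2$, while not intervening has more.

## 7 Conclusion

Modular evaluation commits an agent to beliefs, and the v-CMC then requires those beliefs to be Markov to the reversed causal graph. Outside chains with memory, a causal theory of value must therefore give up recursion, regularity, faithful beliefs, or freedom of taste. Proposition 6 shows that the first option is available to risk-neutral causal decision theorists. A natural next question is what form of modular elicitation remains available to them.

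# Supplementary Material

## A Notes on the scope of the results

First, we do not dispute Vassend's equivalence and completeness theorems. They treat values of partial descriptions as primitive, whereas we ask how an agent with beliefs could arrive at those values.

Second, Definition 2 is our formulation of modular elicitation. It differs from Vassend's "utility modularity", which compares utilities before and after an intervention.

Third, regularity excludes beliefs with deterministic relations among variables. Theorem 4 also assumes probabilistic beliefs and equal numbers of states. Theorem 1 needs neither of these further assumptions.

## B Proof of the overlap theorem

Call a mean plus a constant a *shifted mean*. Shifted means are 1-Lipschitz in the maximum norm. We use two elementary facts.

**Cancellation.** Suppose $A$ is a module and $F$ depends on some coordinate in $A$. If $F(t_A,w)=F(t'_A,w)$ for all $w$, then $F_A(t_A)=F_A(t'_A)$. Otherwise, for some $\delta>0$, we would have $F(c,w)=F(c+\delta,w)$ for one constant $c$ and all $w$. By shifting, this holds for all $c$, and monotonicity makes $F$ independent of $A$. The same argument applies to shifted means.

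Consequently, for regular $F$, the mean $F_A$ is unique and regular. A subset of $A$ is a module of $F$ exactly when it is a module of $F_A$, with the same mean.

**Grouping.** The formulas in Definition 3 show that merging blocks of a $\beta$-partition, or keeping only some of them, gives a $\beta$-partition of their union, provided two blocks remain. The weights are marginalized or conditioned accordingly. Replacing a block by a $\beta$-partition of it also gives a $\beta$-partition. Finally, a $\beta$-mean of at least two arguments determines $\beta$ and its weights, so a given partition is a $\beta$-partition for at most one $\beta$.

**Lemma 1 (Three variables).** *Suppose that $\Phi:\mathbb R^3\to\mathbb R$ depends on each variable and that*
$$\Phi(x,y,z)=L(N(x,y),z)=H(x,M(y,z))$$
*for shifted means $L,N,H,M$. Then, for a single $\beta$, each of $N$, $L$ and $\Phi$ is a $\beta$-mean plus a constant.*

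*Proof.* Write $x-N(x,y)=a(x-y)$, and define $b,h,m$ from $L,H,M$ in the same way. These four functions are nondecreasing and 1-Lipschitz. Since $\Phi$ depends on each variable, neither $a$ nor $b$ is constant, and neither has derivative $1$ almost everywhere.

Put
$$s=x-y,\qquad q=y-z,\qquad t=s+q-a(s),\qquad r=s+m(q).$$
The maps $(s,q)\mapsto(s,t)$ and $(s,q)\mapsto(r,q)$ are measure-preserving homeomorphisms of the plane. Computing $x-\Phi$ in two ways gives $a(s)+b(t)=h(r)$. Differentiating in $s$ with $q$ fixed gives
$$(1-a'(s))(1-b'(t))=1-h'(r) \tag{2}$$
wherever the three derivatives exist, and hence almost everywhere.

*Case 1: $a'$ or $b'$ lies in $(0,1)$ on a set of positive measure.* Let $Z_h$ be the image under $h$ of the points where $h'$ is zero or undefined. It is null because $h$ is Lipschitz. Each $c\in h(\mathbb R)\setminus Z_h$ has a unique preimage. Define the bounded measurable function $\chi_h(c)=1-h'(h^{-1}(c))$ there, and put $\chi_h=0$ elsewhere. Define $\chi_b$ likewise. By (2),
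$$(1-a'(s))(1-b'(t))=\chi_h(a(s)+b(t)) \tag{3}$$
whenever $a'(s)$ and $b'(t)$ exist and $a(s)+b(t)\notin Z_h$.

Equation (3) is symmetric in $a$ and $b$, so we may suppose that the hypothesis of this case holds for $b$. Let $I_a,I_b$ be the interiors of the ranges of $a,b$. For every $s$ at which $a'$ exists,
$$(1-a'(s))\,\chi_b(v)=\chi_h(a(s)+v)\qquad\text{for almost every }v\in I_b.$$
We now smooth by integration, a classical device for functional equations (Aczél, 1966). Since $\int\chi_b=\int(1-b')b'>0$, there is a smooth $\varphi$ with compact support in $I_b$ and $\int\chi_b\varphi=1$. Hence, almost everywhere,
$$a'=1-\lambda(a),\qquad\text{where }\lambda(\xi)=\int\chi_h(\xi+v)\varphi(v)\,dv .$$
The function $\lambda$ is smooth, so $a$ is a classical solution of this differential equation. It is nonconstant, so uniqueness of solutions gives $a'>0$ everywhere. Thus $0<a'<1$ on a nonempty open set. Exchanging $a$ and $b$ gives $b'=1-\mu(b)>0$ with $\mu$ smooth.

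By (3), $\lambda(\xi)\mu(v)$ is constant along almost every line $\xi+v=c$ in $I_a\times I_b$. By continuity, $\lambda'(\xi)\mu(v)=\lambda(\xi)\mu'(v)$ throughout this rectangle. Both functions are nonnegative and not identically zero there. Therefore
$$\lambda(\xi)=pe^{\beta\xi},\qquad \mu(v)=\tilde pe^{\beta v}$$
for a common real $\beta$ and some $p,\tilde p>0$.

If $\beta=0$, then $N=px+(1-p)y+c$ with $0<p<1$. Otherwise the differential equation gives $e^{-\beta a(s)}=p+Ce^{-\beta s}$, where $C>0$ because $a'>0$. Thus $e^{\beta N}=pe^{\beta x}+Ce^{\beta y}$. The same calculation applies to $L$.

*Case 2: $a',b'\in\{0,1\}$ almost everywhere.* The sets $A_0=\{a'=0\}$ and $B_0=\{b'=0\}$ have positive measure. By Fubini's theorem, for almost every $r$, the derivative $h'(r)$ exists and (2) holds for almost every $q$. For almost every $(s_0,t_0)\in A_0\times B_0$, the corresponding $r$ has this property, and (2) gives $h'(r)=0$.

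Hold this $r$ fixed and vary $q$. Then $s$ and $t$ are Lipschitz functions of $q$, and (2) forces $a'(s)=b'(t)=0$ for almost every $q$. So $a(s)$ and $b(t)$ are constant along the curve. Hence $s$ stays in the level interval $J$ of $a$ containing $s_0$, and $t$ stays in the level interval $J'$ of $b$ containing $t_0$. But $t-s=q-a(s_0)$ takes every real value. Since neither interval is $\mathbb R$, they must be half-lines pointing in the same direction.

This holds for almost every pair, so one direction serves for almost all points of $A_0$ and $B_0$. Suppose it is to the right. Only one level interval of $a$ can be a right half-line, so $a(s)=\min(s,s_1)+c$. Thus $N=\max(x-s_1,y)-c$, and $L$ has the same form. The other direction gives minima.

In both cases the claim for $\Phi$ follows by substitution. ∎

**Lemma 2 (Two modules).** *If modules $A,B$ of a regular mean $F$ overlap, then $A\cup B$ is a module, and $\{A\setminus B,\ A\cap B,\ B\setminus A\}$ is a $\beta$-partition of it for some $\beta$.*

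*Proof.* Let $x,y,z$ be the vectors of coordinates in these three blocks. Put $t=(x,y,z)$, and let $w$ collect any remaining coordinates. Write $N=F_A$ and $M=F_B$.

*Removing $w$.* Call $w$ *active* if $F(t,w)\le0$ holds for some $t$ but not for all. Regularity and a shift show that an active $w$ exists. Fix one, and put
$$\Phi(t)=\min\{c:F(t-c,w)\le0\}.$$
This is a shifted mean, and $\Phi(t)\le0$ exactly when $F(t,w)\le0$. It depends on $(x,y)$ only through $N$, and on $(y,z)$ only through $M$. Hence
$$\Phi=L(N(x,y),z)=H(x,M(y,z)),$$
where $L(v,z)=\Phi(v,v,z)$ and $H(x,v)=\Phi(x,v,v)$ for constants $v$.

If $\Phi$ depends on one coordinate in $A$, then cancellation and the regularity of $N$ show that it depends on all of them. The same holds for $B$. Since $\Phi$ is nonconstant and $A$ meets $B$, it depends on every coordinate.

*Restricting to three scalars.* For each base point $t$, put
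$$\Phi_t(\xi,\eta,\zeta)=\Phi(x+\xi,y+\eta,z+\zeta).$$
This satisfies the equation of Lemma 1, with $N_t(\xi,\eta)=N(x+\xi,y+\eta)$ and $L_t(v,\zeta)=L(v,z+\zeta)$ on the left. Choose $x,y,z$ so that $N(x,\cdot)$, $N(\cdot,y)$ and $L(\cdot,z)$ are nonconstant. A nonconstant nondecreasing function is nonconstant on every line parallel to $(1,\dots,1)$. So $N_t$ and $L_t$ depend on both their arguments, and by cancellation $\Phi_t$ depends on all three.

By Lemma 1, $\Phi_t$ is a $\beta$-mean plus a constant. It is therefore unbounded in each variable separately. Changing the base point changes $\Phi_t$ by a bounded amount, so Lemma 1 applies at every base point. The parameter $\beta$ is determined by $N_t$, which does not involve $z$, and also by $L_t$, which does not involve $(x,y)$. So it is the same at all base points.

*Separating the blocks.* Suppose $0<\beta\le\infty$. Write $c\oplus d=\beta^{-1}\log(e^{\beta c}+e^{\beta d})$, or $\max(c,d)$ if $\beta=\infty$. Then
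$$\Phi_t=(\xi+c_1)\oplus(\eta+c_2)\oplus(\zeta+c_3),\qquad c_1=\lim_{\eta,\zeta\to-\infty}\Phi(x,y+\eta,z+\zeta).$$
By monotonicity $c_1$ depends only on $x$, and it is a shifted mean of $x$. Similarly $c_2$ and $c_3$ are shifted means of $y$ and $z$. Thus $\Phi=c_1(x)\oplus c_2(y)\oplus c_3(z)$. Negative $\beta$ is symmetric, with limits at $+\infty$.

If $\beta=0$, the weights $p_1,p_2,p_3$ are the same at all base points, because the functions $\Phi_t$ differ by bounded amounts. Hence
$$\Phi=(p_1+p_2)N(x,y)+L(0,z)=(p_2+p_3)M(y,z)+H(x,0).$$
Setting $z=0$ shows that $N$ is a function of $x$ plus a function of $y$. So $\Phi$ is a sum of functions of the three blocks, and these are, up to constants, $p_1,p_2,p_3$ times means.

In every case, the three blocks form a $\beta$-partition for the mean $\Psi=\Phi-\Phi(0)$.

*Restoring $w$.* By uniqueness, $\Psi_A=N$ and $\Psi_B=M$. These determine $\beta$, the three block means, and the ratios of the weights or differences of the ranks. So $\Psi$ is the same for every active $w$. It follows that, for every $w$, whether $F(t,w)\le0$ depends on $t$ only through $\Psi(t)$. Applying this to $(t-c,w-c)$ gives the same conclusion for $F(t,w)\le c$. Thus $A\cup B$ is a module with mean $\Psi$. ∎

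*Proof of Theorem 2.* The passage to families follows the pattern of substitution decomposition (Möhring and Radermacher, 1984). Order $\mathcal A$ so that each member after the first overlaps an earlier one. Each new member is contained in, or overlaps, the union of its predecessors. By Lemma 2 all these unions are modules. At the last enlargement, Lemma 2 gives a $\beta$-partition of $W$ in which some $E_0\in\mathcal A$ is a union of blocks. Refine it to a $\beta$-partition with as many blocks as possible. Then no block has a $\beta$-partition of its own.

We claim that no module $E\subseteq W$ overlaps a block $C$. If one did, Lemma 2 and grouping would give a $\gamma$ such that $C$ has a $\gamma$-partition and $\{C,E\setminus C\}$ is a $\gamma$-partition of $E\cup C$. It suffices to show that $\gamma=\beta$.

If $E\cup C=W$, this holds because $\{C,W\setminus C\}$ is a $\beta$-partition. Otherwise the modules $E\cup C$ and $W\setminus C$ overlap, so
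$$\{C,\ E\setminus C,\ W\setminus(E\cup C)\}$$
is a $\delta$-partition for some $\delta$. Merging its last two blocks gives $\delta=\beta$, and keeping its first two gives $\delta=\gamma$. This proves the claim.

Every member of $\mathcal A$ is therefore inside a block or a union of blocks. A set that overlaps a union of blocks cannot lie inside a block. Starting from $E_0$, connectedness shows that every member is a union of blocks. So is every atom, and grouping completes the proof. ∎

## C Proof of the classification of recursive rules

We first check the ordering of stages. A node outside a stage $B$ is comparable with all nodes of $B$, and cannot lie between two unordered ones. So it is an ancestor of all of $B$ or a descendant of all of $B$. It follows that the stages are linearly ordered, and that every child-closed set lies between $L$ and $B\cup L$ for some $B$.

*Proof of Theorem 3.* By (1), $F=\mathcal E_\emptyset$ is a regular mean on $\Omega$. For child-closed $S$, the event $[x_S]$ is a module with mean $U\mapsto\mathcal E_SU(x_S)$. For single-node stages the assertion now follows from (1) and the regularity of these means.

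Let $|B|\ge2$ and fix $x_L$. For $i\in B$, let $D_i$ consist of $i$ and its descendants. This set is child-closed, and $L\subseteq D_i\subseteq B\cup L$. Consider the modules $[x_{D_i}]$ for $i\in B$ and $x\in[x_L]$.

If $i$ and $j$ are unordered, then $[x_{D_i}]$ and $[x_{D_j}]$ overlap. Indeed, both contain $x$, while $i\notin D_j$ and $j\notin D_i$. So for fixed $x$ these modules are connected under overlap. Changing one coordinate $j\in B$ leaves $[x_{D_i}]$ unchanged for any $i$ unordered with $j$. Hence the whole family is connected.

Its union is $[x_L]$, and its atoms are the events $[x_{B\cup L}]$. Theorem 2 gives the required $\beta$-mean. Grouping and the uniqueness of module means identify the evaluations of intermediate sets.

Conversely, the stated constructions satisfy (1) by grouping and nesting. They are regular by cancellation. ∎

## D Proof of the impossibility theorem

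Put $T_i=\mathrm{Ch}(i)\cup\mathrm{NA}(i)$. Both $T_i$ and $T_i\cup\{i\}$ are child-closed. Every child-closed set that omits $i$ is contained in $T_i$.

**Lemma 3.** *Under a recursive rule, $U$ obeys the weak v-CMC with local terms $f_i$ if and only if $U=c+\sum_if_i$ for a constant $c$ and $\mathcal E_{T_i}f_i=0$ for every $i$.*

*Proof.* Assume the weak v-CMC. Taking $S=V$ gives the sum. Also $\mathcal E_{T_i\cup\{i\}}U=\mathcal E_{T_i}U+f_i$. Applying $\mathcal E_{T_i}$ and using (1) gives $\mathcal E_{T_i}f_i=0$.

Conversely, we prove $\mathcal E_SU=c+\sum_{j\in S}f_j$ by downward induction on child-closed $S$. It holds for $V$. If $S\ne V$, choose $i\notin S$ with $\mathrm{Ch}(i)\subseteq S$. Then
$$\mathcal E_SU=\mathcal E_S\mathcal E_{S\cup\{i\}}U=c+\sum_{j\in S}f_j+\mathcal E_Sf_i,$$
and $\mathcal E_Sf_i=\mathcal E_S\mathcal E_{T_i}f_i=0$. ∎

*Proof of Theorem 1.* **Part 1.** If $G$ has one stage, apply Theorem 3. For a rule on all subsets, apply it to the graph with no arrows. Uniqueness holds because $\mathcal E_\emptyset$ determines its parameter and weights.

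**Part 2.** Suppose the rule accommodates the v-CMC. By Lemma 3, $\mathcal E_{T_i}\phi$ depends only on $x_{\mathrm{Ch}(i)}$, for every $\phi(x_i)$. It is the $\beta$-mean of $\phi$ under the belief about $X_i$ given $x_{T_i}$. Since a $\beta$-mean determines its weights, that belief depends only on $x_{\mathrm{Ch}(i)}$. This is the local Markov condition for $G^{\mathrm{Rev}}$.

Conversely, suppose the belief is Markov to $G^{\mathrm{Rev}}$. Given the $\phi_i$, put $f_i=\phi_i-\mathcal E_{T_i}\phi_i$ and $U=\sum_if_i$. Each baseline depends only on $x_{\mathrm{Ch}(i)}$, so Lemma 3 gives the weak v-CMC and hence accommodation.

For finite $\beta\ne0$, let
$$Q(x)=P(x)e^{\beta U(x)}=\prod_iP(x_i\mid x_{\mathrm{Ch}(i)})\,e^{\beta f_i}.$$
The $i$th factor sums to one over $x_i$, so $Q$ is also a probability Markov to $G^{\mathrm{Rev}}$. For every $S$,
$$u(x_S)=\beta^{-1}\bigl(\log Q(x_S)-\log P(x_S)\bigr).$$
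The global v-CMC now follows from the soundness of $d$-separation for $Q$ and $P$.

The other cases follow by taking limits with the $\phi_i$ fixed, since the global v-CMC is a system of linear equations in $u$. For $\beta\to0$, keep $P$ fixed. For $\beta\to\pm\infty$, use the networks on $G^{\mathrm{Rev}}$ with tables proportional to $e^{-|\beta|\kappa(x_i\mid x_{\mathrm{Ch}(i)})}$. Since $\kappa=\sum_i\kappa(x_i\mid x_{\mathrm{Ch}(i)})$, their rules converge to the rule with belief $\kappa$.

**Part 3.** Suppose the belief is faithful to $G$ and Markov to $G^{\mathrm{Rev}}$. Let $a,b$ be nonadjacent, named so that $b\in\mathrm{NA}(a)$. They are independent given $\mathrm{Ch}(a)$. A common child or a common parent would $d$-connect them given that set. So nodes with a common child or parent are adjacent.

A shortest path between two nodes is therefore directed. Each component is thus totally ordered by ancestry, with consecutive nodes adjacent. If $i\to l$ and $l>i+1$, then $i+1,l$ have a common parent and $i,l-1$ have a common child. Hence $i+1\to l$ and $i\to l-1$. Induction shows that the component is a chain with memory.

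Conversely, if all components are chains with memory, then neither $G$ nor $G^{\mathrm{Rev}}$ has two nonadjacent nodes with a common child. DAGs with the same skeleton and no such triples have the same $d$-separations (Verma and Pearl, 1990). So the belief is Markov to $G^{\mathrm{Rev}}$, and part 2 applies. ∎

## E Proof of the collapse theorem

Call a path *$K$-clear* if its nodes in $K$ are exactly its colliders. The next lemma uses the polynomial genericity argument of Meek (1995).

**Lemma 4.** *For almost every $P$, whenever a $K$-clear path joins $a$ to $b$, the square matrix $\bigl(P(x_a,x_b,x_K)\bigr)_{x_a,x_b}$ is invertible for every $x_K$.*

*Proof.* There are finitely many determinants, each a polynomial in the tables. It suffices to make each nonzero at one choice of tables.

Identify all state spaces, and fix the path and $x_K$. Make nodes off the path constant, in agreement with $x_K$. On the path, use only the arrows of the path. A node with no parent is uniform, and a node with one parent copies it. A collider takes its value in $x_K$ exactly when its two parents agree. The matrix is then a positive multiple of the identity. ∎

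Fix a positive $P$ with this property. Put $\tau(t)=(e^{\beta t}-1)/\beta$, or $\tau(t)=t$ if $\beta=0$. A $\beta$-mean of $f$ vanishes exactly when the expectation of $\tau(f)$ does.

*Proof of Theorem 4, part 1.* By Lemma 3, we must solve
$$\sum_{x_i}P(x_i,x_{T_i})\,\tau\bigl(f_i(x_i,x_{\mathrm{Ch}(i)})\bigr)=0\qquad\text{for all }x_{T_i}. \tag{4}$$

If $i$ is not a gateway, some $b\in\mathrm{NA}(i)$ is joined to $i$ by a path $i\to c\leftarrow b$ or $i\leftarrow\cdots\leftarrow w\to b$. Either path is $\mathrm{Ch}(i)$-clear. Sum (4) over the other variables in $\mathrm{NA}(i)$. Lemma 4 gives $\tau(f_i)=0$, so $f_i=0$.

If $i$ is a gateway, a path from $i$ can first enter $\mathrm{NA}(i)$ only along an arrow out of a child of $i$. So $\mathrm{Ch}(i)$ $d$-separates $i$ from $\mathrm{NA}(i)$ in $G$, and (4) reduces to $\mathcal E_{\mathrm{Ch}(i)}f_i=0$. ∎

**Lemma 5.** *Let $U$ obey the local v-CMC and depend only on variables in $K\cup\{b\}$. Suppose that $\mathrm{Ch}(a)\subseteq K$, that $K\cup\{b\}\subseteq T_a$, and that a $K$-clear path joins $a$ to $b$. Then $U$ does not depend on $x_b$.*

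*Proof.* The local v-CMC gives $u(x_a\mid x_K)=u(x_a\mid x_K,x_b)$. The right side is zero, since $(x_K,x_b)$ determines $U$. Thus $\mathcal E_{K\cup\{a\}}U=\mathcal E_KU$, which says that
$$\sum_{x_b}P(x_a,x_b,x_K)\,\tau\bigl(U(x_b,x_K)-\mathcal E_KU(x_K)\bigr)=0$$
for all $x_a,x_K$. Lemma 4 gives $U=\mathcal E_KU$. ∎

*Proof of Theorem 4, part 2.* Include each arrow $i\to j$ with $i<j$ independently with probability $1/2$. Let $L=\{j:j>n/2\}$.

Fix $i\notin L$, and choose $\lfloor n/4\rfloor$ disjoint pairs $b<c$ in $L$. Independently for each pair, with probability $1/8$, the arrows $i\to c$ and $b\to c$ are present and $i\to b$ is absent. In that event $i$ is not a gateway. If this happens for every $i\notin L$, part 1 shows that any utility obeying the local v-CMC depends only on variables in $L$.

Now fix $b\in L$, and choose $\lfloor n/6\rfloor$ disjoint triples $a<d<c$ outside $L$. Independently for each triple, with probability $1/32$, the path $a\to c\leftarrow d\to b$ is present while $a\to d$ and $a\to b$ are absent. Lemma 5 then applies with $K=\mathrm{Ch}(a)\cup(L\setminus\{b\})$, and removes the dependence on $x_b$.

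So only constants remain, except on a fraction of graphs at most
$$n(7/8)^{\lfloor n/4\rfloor}+n(31/32)^{\lfloor n/6\rfloor}.\qquad∎$$

*Proof of Corollary 5.* By part 1 of Theorem 4, $U$ depends only on $D,A,T,W$. Apply Lemma 5 with $a=I$ four times, in the following order.

| $b$ | $K$ | $K$-clear path |
|---|---|---|
| $A$ | $S,D,T,W$ | $I\to S\leftarrow A$ |
| $D$ | $S,T,W$ | $I\to S\leftarrow A\leftarrow D$ |
| $T$ | $S,W$ | $I\to S\leftarrow A\to E\to T$ |
| $W$ | $S$ | $I\to S\leftarrow A\to E\to W$ |

Thus $U$ is constant. ∎

## F Proof of the result on interventional rules

*Proof of Proposition 6.* If $S$ is child-closed, its complement contains all of its own ancestors. So the complement keeps its distribution under $do(x_S)$. For $\beta=0$ and $U=\sum_ir_i(x_i)$, this gives
$$u(x_S)=\sum_{i\in S}\bigl(r_i(x_i)-\mathbb E_P\,r_i\bigr),$$
which proves the first claim.

For the second, let $i,j$ be unordered and dependent. Let $S$ omit exactly $i$, $j$ and their ancestors. Then $S$, $S\cup\{i\}$, $S\cup\{j\}$ and $S\cup\{i,j\}$ are child-closed, and the weak v-CMC requires
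$$u(x_S,x_i,x_j)+u(x_S)=u(x_S,x_i)+u(x_S,x_j).$$
For $U=\phi(x_i)+\psi(x_j)$ and $\beta\ne0$, this says that
$$\mathbb E_P\bigl[e^{\beta\phi}e^{\beta\psi}\bigr]=\mathbb E_P\bigl[e^{\beta\phi}\bigr]\,\mathbb E_P\bigl[e^{\beta\psi}\bigr].$$
If this held for all $\phi$ and $\psi$, then $X_i$ and $X_j$ would be independent. ∎
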